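# Strong Duality for Multiobjective Convex Optimization Problems: a Topological and an Almost Everywhere Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate dual of Wanka and Boţ reaches the properly efficient values of a convex problem with $m$ objectives. We study it at arbitrary efficient points. Assume the Slater condition and closedness of the upper image. Then the local homology of the efficient frontier at a point is isomorphic, in complementary degree, to the compactly supported cohomology of the set of dual optimal weights. Hence strong duality holds wherever the frontier is a topological manifold without boundary. Moreover, every compact set of efficient values on which it fails has smaller topological dimension than the frontier. Without either assumption, strong duality holds at Lebesgue almost every efficient solution. For lower semicontinuous objectives, converse duality also needs neither assumption, unless certain dual variables lie in given null sets.

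**Key words:** multiobjective duality – conjugate duality – proper efficiency – converse duality – local homology – null sets

**Mathematics Subject Classification (2020):** 49N15, 90C25, 90C29, 55M05

## 1 Introduction

Wanka and Boţ [22] attached to a convex multiobjective problem $(P)$ a dual $(D)$ built from the conjugates of the data. Under a Slater condition they proved strong duality at every properly efficient solution [22, Theorem 4]. Their converse theorem [22, Theorem 5] also requires attainment in the scalarized problems and closedness of the upper image. Proper efficiency is itself the existence of a positive multiplier. We replace this hypothesis by conditions in which no multiplier appears, and we bound the set of efficient points that $(D)$ misses.

The dual $(D)$ is compared with other duals in [4]. The monograph [3] extends the theory, weakens the regularity conditions and removes the attainment hypothesis, but keeps proper efficiency and closedness. Efficient points are all proper in linear problems [13], and are limits of proper ones in compact convex sets [1]. For smooth strongly convex unconstrained problems with a rank condition, the efficient set is a simplex whose faces belong to subproblems [10]. Contractibility of convex frontiers goes back to [18], and a correspondence between primal and dual faces is given in [11]. Another line of work changes the dual or the scalarization, for instance to a lexicographic one (cf. [5], [6], [16]).

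Our main result, Theorem 1, holds at every efficient value $y$. Under the Slater condition and closedness of the upper image it gives

$$H_j(E,E\setminus\{y\})\cong H_c^{m-1-j}(\Lambda(y)),$$

where $E$ is the efficient frontier and $\Lambda(y)$ is the set of normalized weights of dual solutions with value $y$. Thus the shape of the frontier forces dual solutions to exist and bounds their multiplicity from below (Theorem 2). Theorem 3 drops both assumptions and gives strong duality at almost every efficient solution. To our knowledge these results are new.

A dual solution with value $f(\bar x)$ forces $\bar x$ to be properly efficient. So no theorem about $(D)$, ours included, can reach an improper point. Our theorems show in particular that the points they cover are proper.

Sections 2 and 3 introduce the problems and parametrize the solutions of all scalarizations. Section 4 contains the strong duality theorems and Section 5 the converse ones. Section 6 treats inequality constraints and gives examples that delimit the results.

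## 2 Problem formulation

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and convex with $\bigcap_i ri(dom f_i)\ne\emptyset$. Put $f=(f_1,\dots,f_m)^T$ and $dom f=\bigcap_i dom f_i$. Let $K\subseteq\mathbb R^k$ be a closed convex cone with dual cone $K^*$. Let $g:\mathbb R^n\to\mathbb R^k$ be continuous, with $r^Tg$ convex for every $r\in K^*$. The primal problem is

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}f(x),\qquad \mathcal A=\{x\in dom f: g(x)\in-K\}.$$

Inequalities between vectors are componentwise, $\lambda>0$ means that all $\lambda_i>0$, and $e=(1,\dots,1)^T$.

**Definition 1.** *A point $\bar x\in\mathcal A$ is efficient if $x\in\mathcal A$ and $f(x)\le f(\bar x)$ imply $f(x)=f(\bar x)$. It is properly efficient if it minimizes $\lambda^Tf$ on $\mathcal A$ for some $\lambda>0$.*

The *upper image* is the convex set $U=f(\mathcal A)+\mathbb R^m_+$. The *efficient frontier* $E$ is the set of its minimal points, that is, of the values of the efficient solutions. The dual problem of [22] is

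$$(D)\qquad \operatorname*{v-max}_{(p,q,\lambda,t)\in\mathcal B}h(p,q,\lambda,t),$$

$$h_j(p,q,\lambda,t)=-f_j^*(p_j)-(q_j^Tg)^*\Big(-\frac1{m\lambda_j}\sum_{i=1}^m\lambda_ip_i\Big)+t_j,\quad j=1,\dots,m,$$

$$\mathcal B=\Big\{(p,q,\lambda,t):\lambda>0,\ \sum_i\lambda_iq_i\in K^*,\ \sum_i\lambda_it_i=0\Big\},$$

with $p_i\in\mathbb R^n$, $q_i\in\mathbb R^k$ and $t_i\in\mathbb R$. Only finite values of $h$ are considered. The set of maximal ones is denoted by $E_D$.

**Definition 2.** *For $y\in E$ let $\Lambda(y)$ be the set of $\lambda>0$ with $e^T\lambda=1$ such that $h(p,q,\lambda,t)=y$ for some $(p,q,\lambda,t)\in\mathcal B$. Strong duality holds at an efficient solution $\bar x$ if $\Lambda(f(\bar x))\neq\emptyset$.*

Rescaling $\lambda$ changes neither feasibility nor $h$, so the normalization is harmless. The Slater condition reads as follows.

$(CQ)$ There is $x'\in\bigcap_i ri(dom f_i)$ with $g(x')\in-int\,K$.

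We write $H_j$ for singular homology and $H_c^j$ for Alexander–Spanier cohomology with compact supports, both with integer coefficients. The symbol $\dim$ denotes covering dimension.

## 3 Duality for the scalarized problem

For $\lambda>0$ let $(P_\lambda)$ be the problem of minimizing $\lambda^Tf$ on $\mathcal A$. Its dual objective is

$$\gamma(\lambda,p,r)=-\sum_i\lambda_if_i^*(p_i)-(r^Tg)^*\Big(-\sum_i\lambda_ip_i\Big),\qquad r\in K^*.$$

The first proposition collects what we need from [22].

**Proposition 1.**

*(a) If $(p,q,\lambda,t)\in\mathcal B$ and $r=\sum_j\lambda_jq_j$, then $\lambda^Th(p,q,\lambda,t)\le\gamma(\lambda,p,r)\le\lambda^Tf(x)$ for all $x\in\mathcal A$.*

*(b) Let $\lambda>0$, $r\in K^*$ and $a\in\mathbb R^m$ satisfy $\lambda^Ta=\gamma(\lambda,p,r)$. Then $a=h(p,q,\lambda,t)$ for some $q,t$ with $(p,q,\lambda,t)\in\mathcal B$.*

*(c) If $(CQ)$ holds and $\inf(P_\lambda)$ is finite, then $\inf(P_\lambda)=\gamma(\lambda,p,r)$ for some $p$ and some $r\in K^*$.*

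*(d) Suppose that $\bar x\in\mathcal A$ minimizes $\lambda^Tf+r^Tg$ on $\mathbb R^n$, where $\lambda>0$, $r\in K^*$ and $r^Tg(\bar x)=0$. Then strong duality holds at $\bar x$.*

**Proof.** Put $\pi=\sum_i\lambda_ip_i$.

(a) We have $\lambda_j(q_j^Tg)^*(-\pi/(m\lambda_j))=\sup_x[-\pi^Tx/m-\lambda_jq_j^Tg(x)]$. The sum of these suprema is at least $(r^Tg)^*(-\pi)$, which gives the first inequality. The second follows from Young's inequality and $r^Tg(x)\le0$.

(b) Take $q_j=r/(m\lambda_j)$ and define $t_j$ by $h_j=a_j$. Then $\sum_j\lambda_jt_j=\lambda^Ta-\gamma(\lambda,p,r)=0$.

(c) This is the scalar strong duality theorem [22, Theorem 1].

(d) The sum rule [19, Theorem 23.8] gives $p_i\in\partial f_i(\bar x)$ with $-\pi\in\partial(r^Tg)(\bar x)$. Hence $\gamma(\lambda,p,r)=\lambda^Tf(\bar x)$, and (b) applies. □

By (a), a dual feasible point with value in $f(\mathcal A)$ is efficient for $(D)$. Under $(CQ)$, parts (a)–(c) give, for $y\in E$,

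$$\Lambda(y)=\{\lambda>0:\ e^T\lambda=1,\ \lambda^T(y'-y)\ge0\ \ \forall y'\in U\}.\tag{1}$$

For the rest of this section let $V\subseteq\mathbb R^m$ be closed and convex, with $V+\mathbb R^m_+=V$ and with a nonempty set $M$ of minimal points. Put

$$\Gamma=\{(y,\lambda):y\in V,\ \lambda>0,\ \lambda^T(y'-y)\ge0\ \ \forall y'\in V\}\subseteq M\times\mathbb R^m.$$

For $\tau>0$ define

$$\Psi_\tau(y,\lambda)=y-\tau(\lambda-\lambda^{-1}),\qquad \lambda^{-1}=(1/\lambda_1,\dots,1/\lambda_m)^T.$$

This is Minty's parametrization [17], with a barrier term that keeps the weights positive.

**Proposition 2.**

*(a) $\Psi_\tau$ is a homeomorphism of $\Gamma$ onto $\mathbb R^m$.*

*(b) Let $\rho(w,\tau)$ be the first component of $\Psi_\tau^{-1}(w)$, and put $\rho(y,0)=y$ for $y\in M$. Then $\rho$ maps $(\mathbb R^m\times(0,\infty))\cup(M\times\{0\})$ continuously into $M$.*

**Proof.** Since $M\ne\emptyset$, the set $V$ has no nonzero recession direction $d\le0$. So all sets $\{y\in V:y\le c\}$ are compact.

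Let $\beta(s)=(s+\sqrt{s^2+4})/2$, the positive solution of $\beta-1/\beta=s$, and let $\psi$ be a primitive of $\beta$. For $w\in\mathbb R^m$ consider the strictly convex function

$$\Theta(y)=\sum_i\psi\big((y_i-w_i)/\tau\big).$$

Its recession directions are the vectors $d\le0$, so it has exactly one minimizer on $V$ [19, Theorem 27.3]. A point $y\in V$ is this minimizer if and only if $(y,\lambda)\in\Gamma$ for $\lambda_i=\beta((y_i-w_i)/\tau)$. These equations say that $\Psi_\tau(y,\lambda)=w$. Thus $\Psi_\tau$ is a continuous bijection.

Let $\Psi_\tau(y,\lambda)=w$ and $\bar y\in M$. The inequality $\lambda^T(\bar y-y)\ge0$ gives $\tau|\lambda|^2\le|\lambda||\bar y-w|+\tau m$. Therefore

$$\tau|\lambda|\le|\bar y-w|+\tau\sqrt m,\qquad y\le w+\tau\lambda\le\bar y+(2|\bar y-w|+\tau\sqrt m)\,e.\tag{2}$$

Suppose $(w^\nu,\tau^\nu)\to(w,\tau)$ with $\tau>0$, and let $(y^\nu,\lambda^\nu)=\Psi_{\tau^\nu}^{-1}(w^\nu)$. By (2), the sequences $\lambda^\nu$ and $y^\nu$ are bounded. Hence so is $(\lambda^\nu)^{-1}$. Every cluster point therefore lies in $\Gamma$ and equals $\Psi_\tau^{-1}(w)$. This proves (a) and the continuity of $\rho$ for $\tau>0$.

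Suppose now that $(w^\nu,\tau^\nu)\to(\bar y,0)$ with $\bar y\in M$. By (2), the points $\rho(w^\nu,\tau^\nu)$ are bounded, and every cluster point is a point of $V$ below $\bar y$. By minimality it equals $\bar y$. □

For $Y\subseteq M$ write $\Gamma_Y=\{(y,\lambda)\in\Gamma:y\in Y\}$.

**Proposition 3.** *If $Y$ is closed in $M$, then $H_j(M,M\setminus Y)\cong H_c^{m-j}(\Gamma_Y)$ for every $j$.*

**Proof.** Let $O$ be open in $M$. We first show that the projection $pr:\Gamma_O\to O$ induces isomorphisms in homology. By Proposition 2(b), for every compact $L\subseteq O$ there is $\varepsilon>0$ such that

$$\rho(w,\tau)\in O\quad\text{whenever}\quad dist(w,L)\le\varepsilon,\ \ 0<\tau\le\varepsilon.\tag{3}$$

Let $c$ be a cycle in $O$ with support $L$. The maps $\rho(\cdot,\tau)$, $0\le\tau\le\varepsilon$, deform $c$ inside $O$ into the projection of the cycle $\Psi_\varepsilon^{-1}c$ of $\Gamma_O$. So $pr_*$ is surjective.

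Let $c$ be a cycle in $\Gamma_O$ with support $L'$, and suppose $pr\,c=\partial b$ for a chain $b$ in $O$. Let $L$ be the union of $pr(L')$ and the support of $b$. Choose $\varepsilon$ as in (3), and then $\tau\in(0,\varepsilon]$ with $\tau|\lambda-\lambda^{-1}|\le\varepsilon$ on $L'$. By (3), the homotopy

$$(y,\lambda)\mapsto\Psi_\tau^{-1}\big(y-s\tau(\lambda-\lambda^{-1})\big),\qquad 0\le s\le1,$$

maps $L'$ into $\Gamma_O$. It joins $\Psi_\tau^{-1}\circ pr$ to the inclusion. Hence $c$ is homologous in $\Gamma_O$ to $\partial(\Psi_\tau^{-1}b)$, and $\Psi_\tau^{-1}b$ lies in $\Gamma_O$ by (3). So $pr_*$ is injective.

Taking $O=M$ and $O=M\setminus Y$, the five lemma gives

$$H_j(M,M\setminus Y)\cong H_j(\Gamma,\Gamma\setminus\Gamma_Y).$$

For a closed set $Q\subseteq\mathbb R^m$, Alexander duality states that $H_j(\mathbb R^m,\mathbb R^m\setminus Q)\cong H_c^{m-j}(Q)$ [21, Theorem 6.9.10]. Apply it to $Q=\Psi_1(\Gamma_Y)$. □

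## 4 The strong duality

We can now compare the primal frontier with the set of dual solutions.

**Theorem 1.** *Assume that $(CQ)$ holds and that $U$ is closed. Let $Y$ be closed in $E$, and put $\Lambda_Y=\{(y,\lambda):y\in Y,\ \lambda\in\Lambda(y)\}$. Then, for every $j$,*

$$H_j(E,E\setminus Y)\cong H_c^{m-1-j}(\Lambda_Y).$$

*In particular, for every $y\in E$,*

$$H_j(E,E\setminus\{y\})\cong H_c^{m-1-j}(\Lambda(y)).\tag{4}$$

**Proof.** We may assume $E\neq\emptyset$ and apply Proposition 3 to $V=U$. By (1), $\Gamma_Y$ is homeomorphic to $\Lambda_Y\times(0,\infty)$. Finally, $H_c^i(X\times\mathbb R)\cong H_c^{i-1}(X)$ for every locally compact space $X$. □

Call $y\in E$ an *interior point of dimension $d$* if some open neighbourhood of $y$ in $E$ is homeomorphic to $\mathbb R^d$. No smoothness is required.

**Theorem 2.** *Assume that $(CQ)$ holds and that $U$ is closed. Let $\bar x$ be efficient and $y=f(\bar x)$.*

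*(a) If $H_j(E,E\setminus\{y\})\ne0$ for some $j$, then $(D)$ has an efficient solution with value $f(\bar x)$.*

*(b) If $y$ is an interior point of dimension $d$, then such solutions exist, and their weights fill a convex set $\Lambda(y)$ of dimension at least $m-1-d$.*

*(c) $\Lambda(y)$ is nonempty and compact if and only if $y$ is an interior point of dimension $m-1$.*

**Proof.** (a) By (4), $\Lambda(y)$ has a nonzero cohomology group, so it is not empty.

(b) By excision, $H_d(E,E\setminus\{y\})\cong\mathbb Z$. Hence $H_c^{m-1-d}(\Lambda(y))\cong\mathbb Z$. By (1), $\Lambda(y)$ is convex and locally compact, and the cohomology of such a set vanishes above its dimension.

(c) If $y$ is an interior point of dimension $m-1$, then $H_c^0(\Lambda(y))\ne0$. For a connected set this means that it is nonempty and compact.

Conversely, let $\Lambda(y)$ be nonempty and compact. The normalized inner normals of $U$ at $y$ form the closure of $\Lambda(y)$, so they are all positive. The normal cone mapping has a closed graph, so the same is true at all boundary points of $U$ near $y$. These points therefore belong to $E$. Also $E\subseteq bd\,U$, and $bd\,U$ is the graph of a continuous function over $e^\perp$. □

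**Remark 1.**

(a) Formula (4) and Theorem 2 need closedness only near $y$. Indeed, suppose that $U$ and $cl\,U$ agree in an open ball around $y$. By convexity they have the same minimal points in this ball. Now apply Proposition 3 to $cl\,U$ and use excision.

(b) Theorem 2(a) also covers singular points, such as a point where three arcs of a one-dimensional frontier meet. Its condition is not necessary. If the frontier of a linear problem is a segment, its endpoints are proper although their local homology vanishes.

Next we give up both $(CQ)$ and closedness. We need the following proposition. Its proof slides a set of endpoints along their rays, a device familiar from measure estimates for boundaries of faces (cf. [14]).

**Proposition 4.** *Let $\Omega\subseteq\mathbb R^n$ be open and convex, and let $\varphi=(\varphi_1,\dots,\varphi_l):\Omega\to\mathbb R^l$, $l\ge m$, have convex components. Put $\sigma=\varphi_1+\dots+\varphi_m$. Let $X$ be the set of $x\in\Omega$ for which no $x'\in\Omega$ satisfies $\varphi(x')\le\varphi(x)$ and $\sigma(x')<\sigma(x)$. Then at almost every $x\in X$ the map $\varphi$ is differentiable and*

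$$\sum_{i=1}^l\mu_i\nabla\varphi_i(x)=0\quad\text{for some }\mu\ge0\text{ with }\mu_1,\dots,\mu_m>0.\tag{5}$$

**Proof.** The set $\Omega\setminus X$ is the projection of a countable union of compact sets, so $X$ is a Borel set.

Let $\Omega_1$ be the set of differentiability points of $\varphi$. It is a Borel set of full measure in $\Omega$, and the Jacobian $D\varphi$ is continuous on it. By Alexandrov's theorem, $D\varphi$ is differentiable relative to $\Omega_1$ at almost every point [20, Theorem 13.51]. Hence almost all of $\Omega$ is covered by the sets

$$S_\nu=\{x\in\Omega_1:|D\varphi(x')-D\varphi(x)|\le\nu|x'-x|\ \text{ for all }x'\in\Omega_1\text{ with }|x'-x|<1/\nu\},$$

where $\nu\in\mathbb N$. These sets are closed in $\Omega_1$.

Suppose that (5) fails at $x\in X\cap\Omega_1$. By Tucker's theorem of the alternative [15, Chapter 2], the system

$$D\varphi(x)\delta\ge0,\qquad\nabla\sigma(x)^T\delta=1\tag{6}$$

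has a solution. It then has a basic solution, obtained from a nonsingular square subsystem by setting the remaining coordinates to zero. So (6) is solved by $R(D\varphi(x))$, where $R$ is one of finitely many rational maps, each defined on an open set of matrices.

Assume that (5) fails on a subset of $X$ of positive measure. Then there are one map $R$, one $\nu$, and a compact set $Q\subseteq X\cap S_\nu$ of positive measure and diameter less than $1/\nu$, such that $\delta(x)=R(D\varphi(x))$ solves (6) on $Q$. The field $\delta$ is bounded and Lipschitz on $Q$, say with constant $L$.

For small $s>0$ put $T_s(x)=x+s\delta(x)$. Since $|T_sx-T_sx'|\ge(1-sL)|x-x'|$, we have

$$vol(T_sQ)\ge(1-sL)^n\,vol(Q).$$

Both $Q$ and $T_sQ$ lie in the closed neighbourhood of $Q$ of radius $s\max_Q|\delta|$. Its volume tends to $vol(Q)$ as $s\to0$. So for small $s$ the two sets meet, and there are $x,x'\in Q$ with $x'=x+s\delta(x)$. Convexity and (6) give

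$$\varphi(x')\ge\varphi(x),\qquad\sigma(x')\ge\sigma(x)+s.$$

This contradicts $x'\in X$. □

**Theorem 3.** *Without any constraint qualification or closedness assumption, strong duality holds*

*(a) at every efficient solution that is interior, in $\mathbb R^n$, to the set of efficient solutions;*

*(b) at every efficient solution outside a set of Lebesgue measure zero.*

**Proof.** (a) Such a point $\bar x$ lies in $int(dom f)$, so we can choose $\xi_i\in\partial f_i(\bar x)$. Suppose some $\delta$ satisfies $\xi_i^T\delta\ge0$ for all $i$, with at least one strict inequality. Then $\bar x$ dominates $\bar x+s\delta$ for small $s>0$, contrary to the assumption. By Stiemke's theorem of the alternative [15, Chapter 2], $\sum_i\lambda_i\xi_i=0$ for some $\lambda>0$. Apply Proposition 1(d) with $r=0$.

(b) The boundary of the convex set $\mathcal A$ has measure zero. Apply Proposition 4 with $\Omega=int\,\mathcal A$ and $\varphi=f$. Almost every efficient solution then minimizes $\lambda^Tf$ on $\mathbb R^n$ for some $\lambda>0$, and Proposition 1(d) applies with $r=0$. □

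**Remark 2.** Theorem 3 has content when the efficient solutions fill a set of positive volume. This is common for $m>n$, as in location problems. Theorem 2 applies in every dimension. Active constraints are treated in Section 6.1.

## 5 The converse duality

Under $(CQ)$ and closedness, converse duality gives $E_D\subseteq E$ (cf. [3], [22]). We recall this in part (a) below. The other parts show how little of $E$ is left over.

**Theorem 4.** *Assume that $(CQ)$ holds and that $U$ is closed.*

*(a) $E_D=\{y\in E:\Lambda(y)\neq\emptyset\}$.*

*(b) There is a continuous map $\rho:E\times[0,1]\to E$ with $\rho(y,0)=y$ and $\rho(y,\tau)\in E_D$ for $\tau>0$. In particular, the inclusion $E_D\subseteq E$ is a homotopy equivalence.*

*(c) Every nonempty compact set $Y\subseteq E\setminus E_D$ satisfies $\dim Y\le\dim E_D-1$.*

**Proof.** (a) The inclusion $\supseteq$ was noted after Proposition 1. Let $a\in E_D$ come from a dual solution with weight $\bar\lambda$, and suppose $a\notin U$. Separation gives $\mu\ge0$ and $\varepsilon>0$ with $\mu^Ty\ge\mu^Ta+\varepsilon$ on $U$. For $\lambda=\bar\lambda+\mu$, Proposition 1(a) yields $\inf(P_\lambda)\ge\lambda^Ta+\varepsilon$. By Proposition 1(b) and (c), $a+\eta e$ is a dual value for some $\eta>0$, a contradiction. So $a\in U$. Since $a$ minimizes $\bar\lambda^Ty$ on $U$, it lies in $E$, and $\Lambda(a)\neq\emptyset$.

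(b) If $E\neq\emptyset$, take the map of Proposition 2(b) for $V=U$, and use (1) and (a).

(c) We adapt the argument for the dimension of $Z$-sets (cf. [2], [9]). Fix $\varepsilon>0$ and $N\in\mathbb N$. Choose $\tau_0\in(0,1]$ with $|\rho(y,\tau)-y|\le\varepsilon$ for $y\in Y$ and $\tau\le\tau_0$.

For $0<\tau\le\tau_0$, the compact set $\rho(Y\times[\tau,\tau_0])\subseteq E_D$ has positive distance from $Y$. So we can choose $\tau_0>\tau_1>\dots>\tau_N>0$ successively with

$$\rho(Y\times[\tau_i,\tau_0])\cap\rho(Y\times[0,\tau_{i+1}])=\emptyset.$$

Let $\theta$ be the piecewise linear function on $[0,1]$ with $\theta(i/N)=\tau_i$. Define $\Phi:Y\times[0,1]\to E_D$ by $\Phi(y,s)=\rho(y,\theta(s))$. If $\Phi(y,s)=\Phi(y',s')$, then $|y-y'|\le2\varepsilon$ and $|s-s'|<2/N$.

Thus the compact space $Y\times[0,1]$ admits continuous maps into $E_D$ with arbitrarily small fibres. This implies $\dim(Y\times[0,1])\le\dim E_D$ [7, Section 1.10]. Finally, $\dim(Y\times[0,1])=\dim Y+1$ for every nonempty compact metric space $Y$ of finite dimension [12]. □

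The next theorem is the dual counterpart of Theorem 3. It uses none of the three hypotheses of [22, Theorem 5]. For $m=1$ it is the classical principle that dual regularity gives primal attainment [19, Section 30].

**Theorem 5.** *Let $f_1,\dots,f_m$ be lower semicontinuous, and let $(\bar p,\bar q,\bar\lambda,\bar t)$ be efficient for $(D)$ with value $a$. Suppose that $\bar p_j\in int(dom f_j^*)$ for at least one $j$. Then $a=f(\bar x)$ for a properly efficient solution $\bar x$. Thus converse duality can fail only if each $\bar p_i$ lies in the null set $bd(dom f_i^*)$.*

**Proof.** Let $W$ be the convex set of all $(y,u,z)\in\mathbb R^m\times(\mathbb R^n)^m\times\mathbb R^k$ for which some $x$ satisfies $f_i(x+u_i)\le y_i$ for all $i$ and $z-g(x)\in K$. For $\lambda>0$ and $r\in K^*$ put

$$\ell_{\lambda,p,r}(y,u,z)=\lambda^Ty-\sum_i\lambda_ip_i^Tu_i+r^Tz.$$

With $x_i=x+u_i$, we have on $W$

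$$\ell_{\lambda,p,r}\ge\sum_i\lambda_i\big[f_i(x_i)-p_i^Tx_i\big]+\Big[\Big(\sum_i\lambda_ip_i\Big)^Tx+r^Tg(x)\Big].\tag{7}$$

Equality holds when $y_i=f_i(x_i)$ and $z=g(x)$. Hence $\inf_W\ell_{\lambda,p,r}=\gamma(\lambda,p,r)$. For $\bar r=\sum_i\bar\lambda_i\bar q_i$, Proposition 1(a) gives $\ell_{\bar\lambda,\bar p,\bar r}\ge\bar\lambda^Ta$ on $W$.

Suppose $(a,0,0)\notin cl\,W$. Then there are $\mu\ge0$, $v_i\in\mathbb R^n$, $r'\in K^*$ and $\varepsilon>0$ with

$$\mu^Ty-\sum_iv_i^Tu_i+r'^Tz\ge\mu^Ta+\varepsilon\quad\text{on }W.$$

Put $\lambda=\bar\lambda+\mu$, $p_i=(\bar\lambda_i\bar p_i+v_i)/\lambda_i$ and $r=\bar r+r'$. Adding the two inequalities gives $\gamma(\lambda,p,r)\ge\lambda^Ta+\varepsilon$. By Proposition 1(b), this contradicts the maximality of $a$.

So there are points $(y^\nu,u^\nu,z^\nu)\to(a,0,0)$ in $W$, with associated points $x^\nu$. For $(\bar\lambda,\bar p,\bar r)$, each bracket in (7) is bounded below, because the conjugate values are finite. Therefore $f_j(x_j^\nu)-\bar p_j^Tx_j^\nu$ is bounded above. Since $\bar p_j\in int(dom f_j^*)$, the function $f_j-\bar p_j^T(\cdot)$ has bounded sublevel sets [19, Corollary 14.2.2]. Thus $x^\nu$ has a cluster point $\bar x$.

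Lower semicontinuity of the $f_i$, continuity of $g$ and closedness of $K$ give $f(\bar x)\le a$ and $\bar x\in\mathcal A$. By Proposition 1(a), $f(\bar x)=a$ and $\bar x$ solves $(P_{\bar\lambda})$. □

## 6 Some special cases

### 6.1 Special case I: inequality constraints

Let $K=\mathbb R^k_+$. Both strong duality theorems then extend to active constraints, without $(CQ)$. Denote by $(P^b)$ the problem with constraints $g(x)\le b$. Its dual is $(D)$ with $g-b$ in place of $g$. For $J\subseteq\{1,\dots,k\}$ put $g_J=(g_j)_{j\in J}$.

**Theorem 6.**

*(a) There is one null set $Z\subseteq\mathbb R^n$ such that, for every $b\in\mathbb R^k$, strong duality holds at all efficient solutions of $(P^b)$ outside $Z$.*

*(b) Let $\bar x\in\mathcal A$ and $g_J(\bar x)=0$. Suppose that $V=(f,g_J)(dom f)+\mathbb R_+^{m+|J|}$ is closed, and that $\bar y=(f(\bar x),0)$ belongs to its set $M$ of minimal points. If $H_j(M,M\setminus\{\bar y\})\ne0$ for some $j$, then strong duality holds at $\bar x$.*

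**Proof.** (a) Apply Proposition 4 on $\Omega=int(dom f)$ to each map $\varphi=(f,g_J)$. Let $Z$ be the union of $bd(dom f)$ and the finitely many exceptional sets.

Let $\bar x\notin Z$ be efficient for $(P^b)$, and let $J$ be its active set. Then $\bar x$ belongs to the set $X$ for $(f,g_J)$. Otherwise, nearby points of a segment starting at $\bar x$ would be feasible and would dominate it. Now (5) supplies the multipliers required in Proposition 1(d).

(b) By Proposition 3, $\Gamma_{\{\bar y\}}\neq\emptyset$. So $\bar x$ minimizes $\lambda^Tf+r_J^Tg_J$ for some $\lambda>0$ and $r_J>0$. Extend $r_J$ by zeros and apply Proposition 1(d). □

**Remark 3.** Let $|J|\le n$. By the coarea inequality [8, 2.10.25], for almost every $b$ the set $Z\cap\{g_J=b_J\}$ has $(n-|J|)$-dimensional Hausdorff measure zero. So part (a) also gives information on the surfaces where constraints are active.

### 6.2 Special case II: limits of the theorems

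In these examples $K=\mathbb R_+$, and $g\equiv-1$ unless stated otherwise.

**Example 1 (closedness is needed in Theorem 2).** Let $f_1(x)=\max(1-x_1,0)^2/x_2$ for $x_2\ge1$, and $f_1=+\infty$ otherwise. Let $f_2(x)=x_1$ and $g(x)=-x_1$. Then $(CQ)$ holds and $E=\{(0,1)\}$, an interior point of dimension $0$. But $\inf(P_\lambda)=0<\lambda_2$ for every $\lambda>0$, so strong duality fails.

**Example 2 ($(CQ)$ is needed in Theorem 2).** Let $f(x)=(x_1+x_2,\,x_1-x_2)$ and $g(x)=x_1^2$. Then $U$ is closed and $E$ is a line. No function $\lambda^Tf+rg$ with $\lambda>0$ has a minimizer with $x_1=0$, so strong duality fails everywhere.

**Example 3 (the frontier cannot be replaced by the solution set).** Let $f_1(x)=x_1^2/(2-x_2^2)$ for $|x_2|\le1$, and $f_1=+\infty$ otherwise. Let $f_2(x)=-x_1$. Then $U$ is closed, and the efficient solutions form the set

$$(\{0\}\times[-1,1])\cup((0,\infty)\times\{0\}).$$

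This set is a one-dimensional manifold near $(0,1/2)$, yet this point is improper.

**Example 4 (the exceptional sets can have full Hausdorff dimension).** Let $n\ge2$. Take a continuous $w:[0,1]\to\mathbb R$ whose graph has Hausdorff dimension $2$ [23]. Write $x=(u,s)\in\mathbb R^{n-1}\times\mathbb R$ and put

$$G=\{(u,w(u_1)):u\in[0,1]^{n-1}\},\qquad c(u)=|u|^2-3\sum_iu_i.$$

The set $G$ has Hausdorff dimension $n$. Let $F$ be the convex hull of the function equal to $c(u)$ on $G$ and to $+\infty$ elsewhere. By strict convexity, $F(u,s)\ge c(u)$, with equality exactly on $G$. Take $f=(u,F,s)$, so that $m=n+1$. Then $(CQ)$ holds and $U$ is closed.

Each $(\bar u,\bar s)\in G$ is the unique minimizer of $F+\sum_i(3-2\bar u_i)u_i$, and is therefore efficient. If it is proper, comparison with the other points of $G$ gives an $L\in\mathbb N$ with

$$w(v)\ge w(\bar u_1)-L|v-\bar u_1|\quad\text{for all }v\in[0,1].$$

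For fixed $L$, the function $w$ is Lipschitz on the set of such $\bar u_1$. So the proper points of $G$ form a set of Hausdorff dimension at most $n-1$.

Hence the improper efficient solutions have Hausdorff dimension $n$. Their values have Hausdorff dimension $m-1$, the same as $E$. Thus the null set in Theorem 3 cannot be replaced by a set of smaller Hausdorff dimension, and no such dimension bound holds for $E\setminus E_D$ either.
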